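# A Folk Theorem for Repeated Games with Hidden Execution Skill

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated $n$-player non-zero-sum games in which each player privately knows his execution skill, a compact convex set of mixed actions. We seek one strategy profile that is an equilibrium whatever the skills are. Its payoffs must be feasible, individually rational, and nondecreasing in each player's own skill. Our main result is a converse for patient players who have public announcements and lotteries. Every continuous payoff rule that is monotone in this sense, and interior to the feasible and individually rational sets, is approximated by an exact perfect equilibrium. Skills may even change arbitrarily between sufficiently long sessions. For undiscounted play with fixed skill, the three conditions characterize the continuous equilibrium rules, and no communication is needed.

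## 1 Introduction

A skilled player can imitate a clumsy one. Archibald and Shoham [2011] called this hustling, and showed how a player in a repeated zero-sum game can protect herself from it. They asked what happens when the game is not zero-sum, when payoffs are discounted, and when skill changes.

Outside zero-sum games there are new reasons to hustle. A partner who seems clumsy is spared the hard tasks, and a cheater who seems clumsy is punished with a strategy he can exploit. A player may also overstate his skill to claim a larger share.

We treat the three questions together, for any number of players, all of whom may have hidden skill. Our main result, Theorem 4.1, says that hustling adds just one condition to the folk theorem: a player's payoff must not fall when his own skill rises. It applies to continuous, interior payoff rules, with patient players, public announcements and public lotteries. The equilibrium is exact after every history and uses no prior. It covers infinite-dimensional families of skills, which may change arbitrarily between long sessions. As a consequence, patient players who can burn payoff, and who can all gain over their minmax values, can come arbitrarily close to weak Pareto efficiency.

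We then turn to undiscounted play. With fixed skill, communication and interiority can both be dropped. When skill can change every round, and the families of skills are closed under mixtures, one further condition appears: payoffs must be convex in own skill. We end with related work.

## 2 Defining hidden skill

There are $n\ge2$ players, with finite action sets $A_i$ and commonly known payoffs $u_i:\prod_jA_j\to[0,1]$, extended multilinearly. Other bounded payoffs are handled by rescaling.

**Definition 2.1.** *A* skill *of player $i$ is a nonempty compact convex set $K_i\subseteq\Delta(A_i)$, the mixtures he is able to execute.*

Such restrictions were studied in [Bowling and Veloso, 2004]. Level $\kappa$ in [Archibald and Shoham, 2011] is the set of mixtures giving every action probability at least $(1-\kappa)/(|A_i|-1)$. Our skills need not be nested.

A *drill* is a vector $c\in[0,1]^{A_i}$. Put
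$$q_c(K_i)=\max_{x\in K_i}c\cdot x,\qquad e(K_i',K_i)=\max_c\,[q_c(K_i')-q_c(K_i)].$$
By the minimax theorem, $e(K_i',K_i)$ is the greatest total variation distance from a point of $K_i'$ to $K_i$. It vanishes exactly when $K_i'\subseteq K_i$. Taking the larger of the two orders gives the Hausdorff distance $d$.

The possible skills of player $i$ form a nonempty $d$-compact family $\mathcal K_i$, which may be the family of all skills. For $K\in\mathcal K=\prod_i\mathcal K_i$, define
$$F(K)=\operatorname{conv}\{u(x):x_j\in K_j\text{ for all }j\},\qquad v_i(K)=\min_{x_{-i}\in K_{-i}}\max_{x_i\in K_i}u_i(x).$$
Both are continuous in $K$. The feasible and individually rational set is
$$V(K)=\{y\in F(K):y\ge v(K)\}.$$
It is nonempty, since the restricted stage game has a Nash equilibrium.

## 3 Hustle-proof payoffs

### 3.1 Preliminaries

In each round the players privately choose mixtures from their skills, and the realized actions are publicly observed. Where stated, they also have *announcements*, which are simultaneous, public, unverifiable messages, and *public lotteries*, whose odds may depend on the public history. All lotteries, public or private, have finitely many outcomes, so measurability is not an issue.

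Rounds are grouped into *sessions* of length $L$. A *skill path* is any sequence $K^0,K^1,\ldots$ in $\mathcal K$. Player $i$ learns $K_i^k$ when session $k$ begins, and he is never told another player's skill. *Fixed skill* means that only constant paths are considered. The discounted payoff is $(1-\delta)\sum_{t\ge0}\delta^tu(a^t)$.

**Definition 3.1.** *A strategy profile is a* hustle-proof equilibrium *if, on every skill path and after every history, each player's continuation strategy is a best reply among all those feasible on that path.*

Thus no deviation pays, even for a player who discovers everyone's present and future skills.

**Definition 3.2.** *A* rule *is a continuous map $w:\mathcal K\to\mathbb R^n$. It is* admissible *if*

1. *$w(K)\in V(K)$ for every $K$, and*
2. *$w_i(K_i',K_{-i})\le w_i(K)$ whenever $K_i'\subseteq K_i$.*

*It is* interior *if $w(K)\in\operatorname{int}V(K)$ for every $K$.*

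### 3.2 The effects of hustling

**Theorem 3.3.** *With fixed skill, suppose that a profile is a Nash equilibrium for every $K$, with payoff $w(K)$. Then $w$ satisfies conditions 1 and 2. This holds for discounted, finite-horizon and limit-average payoffs.*

*Proof.* The expected payoff of every round lies in $F(K)$. Given $K$ and the public history, the players' private histories are independent. By convexity, the opponents' next actions therefore follow a product of mixtures in $K_{-i}$, and a best reply earns at least $v_i(K)$. Finally, a player with skill $K_i$ can copy the entire strategy of any skill $K_i'\subseteq K_i$. □

For an $\varepsilon$-equilibrium the same proof gives the inequalities up to $\varepsilon$.

**Example 3.4.** Admissible rules need not exist. Consider this game of Chicken, where each player's level $\kappa$ is either $0.55$ or $1$.

| | $+1$ | $-1$ |
|---|---|---|
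| $+1$ | $2,2$ | $0,4$ |
| $-1$ | $4,0$ | $-6,-6$ |

If the mean actions are $x$ and $y$, then $u_1=1+y-(1-x)(1-2y)$ and $u_2=u_1+2(x-y)$. Let player 1 be perfect and player 2 clumsy, so that $|y|\le0.1$. Player 1 can guarantee $0.9$, while $u_1\le1.1-0.8(1-x)$. An individually rational lottery thus has $\mathbb Ex\ge0.75$, and so gives player 2 at least $2.2$. By condition 2 and symmetry, two perfect players must each receive at least $2.2$. But their total is at most $4$.

### 3.3 Efficient admissible rules

A small addition to the game removes this obstacle. With *burning*, each player may subtract one unit from his own payoff in any round. With *gifts*, he may pay one unit to each member of any set of opponents. These choices are public and perfectly executed. Formally, we enlarge $A_i$ and replace $K_i$ by all mixtures whose marginal on the original actions lies in $K_i$. This changes neither $v$ nor the inclusions and distances between skills.

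Call a payoff vector *$\varepsilon$-efficient* if no feasible vector exceeds it by more than $\varepsilon$ in every coordinate. For $\varepsilon=0$ this is weak Pareto efficiency. In the original game, let
$$s(K)=\max_{y\in F(K)}\min_j\,[y_j-v_j(K)],\qquad W(K)=\max_{y\in F(K)}\sum_jy_j.$$

**Theorem 3.5.**

1. *With burning, the egalitarian rule $w_i=v_i+s$ is admissible and $0$-efficient. If $s>0$ on $\mathcal K$, subtracting a small positive constant from every $w_i$ gives an interior admissible rule.*
2. *With gifts and burning, $w_i=v_i+(W-\sum_jv_j)/n$ is admissible and maximizes total payoff. If $W>\sum_jv_j$ on $\mathcal K$, the same subtraction gives an interior admissible rule.*
3. *Suppose only one player has more than one possible skill, and every $V(K)$ has nonempty interior. Then, without burning or gifts, there is an $\varepsilon$-efficient interior admissible rule for every $\varepsilon>0$.*

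*Proof.* The rules in parts 1 and 2 are continuous, and they are individually rational because $V(K)\neq\emptyset$. Each is reached from a maximizing $y$, by burning or by gifts respectively.

Now enlarge $K_i$. Then $F$ grows, $v_i$ rises by some $\Delta\ge0$, and no other $v_j$ rises. Hence $s$ falls by at most $\Delta$, and $(W-\sum_jv_j)/n$ falls by at most $\Delta/n$. In both cases $w_i$ does not fall. After the subtraction, each player is strictly above $v_i$ and burns with a probability in $(0,1)$. Varying these probabilities shows that the rule is interior.

For part 3, let $i$ be the player in question and let $h(K)=\max\{y_i:y\in V(K)\}$. The constraint $y_i\ge v_i$ can be dropped from this maximum, so $h$ is nondecreasing in $K_i$. The graph of $V$ is closed and the graph of $\operatorname{int}V$ is open. Hence $h$ is continuous and, by compactness, each $V(K)$ contains a ball of a fixed radius. For small $\varepsilon$, the sets
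$$\{y_{-i}:(h(K)-\varepsilon,y_{-i})\in\operatorname{int}V(K)\}$$
are therefore nonempty and convex, with open graph. A partition of unity gives a continuous selection $w_{-i}$. Put $w_i=h-\varepsilon$. This rule is interior and admissible, and it is $\varepsilon$-efficient by the definition of $h$. □

## 4 Discounted repeated games

**Theorem 4.1.** *Allow announcements and public lotteries. Let $w$ be an interior admissible rule and let $\varepsilon>0$. For every sufficiently large $L$ there are $\delta_0<1$ and a map $\tilde w:\mathcal K\to\mathbb R^n$, within $\varepsilon$ of $w$ in every coordinate, with the following property. For each $\delta\in[\delta_0,1)$ there is a hustle-proof equilibrium whose payoff on every skill path is*
$$(1-\delta^L)\sum_{k\ge0}\delta^{kL}\,\tilde w(K^k).$$

### 4.1 An abstract analysis

The naive approach is to have the players announce their skills and then test the claims. It does not give an exact equilibrium. A slight overstatement is almost undetectable, while a reward for good test results invites a player to understate his skill and then exceed his claim. Moreover, a punishment designed for the announced skill is open to hustling.

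We instead give each player a *score* for each session, and arrange that his discounted payoff equals his discounted score. By compactness there is $r\in(0,1/2]$ such that $V(K)$ contains the Euclidean ball of radius $r$ about $w(K)$, for all $K$. Write $\bar u$ for the realized average payoff vector of a session.

**Lemma 4.2.** *For every large $L$ there is $\tilde w$, within $\varepsilon$ of $w$, such that the following holds. For each unit vector $\lambda\in\mathbb R^n$ there are a one-session profile $\sigma^\lambda$ and a bounded score vector $Y^\lambda$, determined by the session's public history, satisfying:*

- *(a) for every $K$ and after every history, $\sigma_i^\lambda$ maximizes $\mathbb EY_i^\lambda$ against $\sigma_{-i}^\lambda$;*
- *(b) under $\sigma^\lambda$ and $K$, $\mathbb EY^\lambda=\tilde w(K)$;*
- *(c) $\lambda\cdot(Y^\lambda-\bar u)\le-r/4$ on every history.*

The same $\tilde w$ must serve exactly, for all $\lambda$ and all $K$, and this is the main difficulty. Given the lemma, the theorem follows by the geometric argument of [Fudenberg and Levine, 1994; Fudenberg *et al.*, 1994].

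*Proof of Theorem 4.1.* Since $Y^\lambda$ is bounded, $\lambda'\cdot(Y^\lambda-\bar u)\le-r/5$ for all $\lambda'$ near $\lambda$. Finitely many such neighborhoods cover the unit sphere, and we retain only their schemes. Let $\bar u_\delta$ be the discounted average payoff of a session. For $\delta$ near 1, the inequalities hold with $\bar u_\delta$ in place of $\bar u$ and $r/6$ in place of $r/5$.

Put $\beta=\delta^L$, $\gamma=(1-\beta)/\beta$ and $\rho=r/12$. The players keep a public account $z^k\in\mathbb R^n$, with $z^0=0$. In session $k$ they follow a retained scheme whose neighborhood contains $z^k/|z^k|$, or any retained scheme if $z^k=0$. They then set
$$z^{k+1}=z^k+\gamma\,(z^k+Y^k-\bar u_\delta^k).$$

Let $H$ bound $\rho+|Y-\bar u_\delta|$ over all retained schemes, histories and $\delta$. If $\rho/2\le|z^k|\le\rho$, then
$$|z^{k+1}|^2\le|z^k|^2+2\gamma|z^k|(|z^k|-2\rho)+\gamma^2H^2\le|z^k|^2-\gamma\rho^2+\gamma^2H^2.$$
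If $|z^k|\le\rho/2$, then $|z^{k+1}|\le\rho/2+\gamma H$. So for $\delta$ near 1 we have $|z^k|\le\rho$ on every history.

The update can be written $\beta z^{k+1}-z^k=(1-\beta)(Y^k-\bar u^k_\delta)$. Multiplying by $\beta^k$ and summing shows that, on every play, the discounted payoff equals $(1-\beta)\sum_k\beta^kY^k$.

By (a), conforming maximizes a player's expected score in the current session. By (a) and (b), his expected score in any later session $k$ is at most $\tilde w_i(K^k)$, whatever the account is, with equality if he conforms. □

The next four subsections prove Lemma 4.2.

### 4.2 Measuring skill

**Lemma 4.3.** *Let $w$ be admissible and $\eta>0$. There is $M\ge1$ such that, for all $i$, $K$ and $K_i'\in\mathcal K_i$,*
$$w_i(K_i',K_{-i})\le w_i(K)+\eta+M\,e(K_i',K_i).\tag{1}$$

*Proof.* Consider the compact set on which $w_i(K_i',K_{-i})-w_i(K)\ge\eta$. There $e$ is continuous and, by monotonicity, positive. It is thus at least some $1/M$. This suffices because $0\le w_i\le1$. □

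Fix $\eta=\min\{\varepsilon/5,\ r/(20\sqrt n)\}$ and $0<\alpha\le\eta/M$. Let $C_i$ be a finite set of drills that is $\alpha/2$-dense in the maximum norm, and write $q(K_i)=(q_c(K_i))_{c\in C_i}$. Then
$$e(K_i',K_i)\le\alpha+\max_{c\in C_i}\,[q_c(K_i')-q_c(K_i)]^+.\tag{2}$$
For $q\in[0,1]^{C_i}$ define
$$\phi_i(q;K_{-i})=\max_{K_i'\in\mathcal K_i}\Big\{w_i(K_i',K_{-i})-M\max_{c\in C_i}[q_c(K_i')-q_c]^+\Big\}.$$
This function of $q$ is nondecreasing, is $M$-Lipschitz in the maximum norm, and takes values in $[-M,1]$. By (1) and (2),
$$w_i(K)\le\phi_i(q(K_i);K_{-i})\le w_i(K)+2\eta.\tag{3}$$

When player $i$ is *assigned drill $c$* in a round, his action $a_i$ is followed by a public coin, which equals 1 with probability $c(a_i)$ and 0 otherwise. He is to play a maximizer of $c\cdot x$ in his true skill. When he is *assigned a mixture*, he is to play it if he can, and anything otherwise.

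**Lemma 4.4.** *Arrange player $i$'s coins in stacks, each belonging to one drill, and let earlier coins determine which stack is used next. Consider a nondecreasing function of the full array whose value is determined by the coins actually tossed. After any history, the prescribed play maximizes its expectation. Under that play, the remaining coins may be taken to be independent with means $q_c(K_i)$.*

*Proof.* Attach an independent uniform variable $U$ to each remaining coin. If the coin is tossed while $i$ uses $x$, set it to 1 when $U\le c\cdot x$, and draw his action conditionally on the coin. If it is never tossed, use the threshold $q_c(K_i)$. This reproduces the law of play. The resulting array is dominated by the one that uses the threshold $q_c(K_i)$ throughout, which is the array the prescribed play produces. □

### 4.3 The session

Let $m=\lfloor\sqrt L\rfloor$ and $T=L-m\sum_i|C_i|$. A session has four parts.

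1. *Opening.* Each player announces a skill $R_i\in\mathcal K_i$.
2. *Exam.* Each player $i$ in turn is assigned each drill in $C_i$ exactly $m$ times, while the others play fixed mixtures. The coin averages form a vector $\hat q^i$.
3. *Play.* There are $T$ further rounds, with assignments depending on $\lambda$.
4. *Closing.* Each player announces a skill again.

Both announcements are to be truthful, whatever has happened before. Below, $o(1)$ refers to $L\to\infty$ and is uniform in skills, histories and $\lambda$. The average payoff in part 3 is $\bar u+o(1)$.

For a differentiable $f$, write $\tau_f(q',q)=f(q')+\nabla f(q')\cdot(q-q')$ for its tangent at $q'$. Let
$$\psi_i(q)=\frac{\eta}{|C_i|}\sum_{c\in C_i}(q_c+q_c^2).$$
On the unit cube, $0\le\psi_i\le2\eta$ and $-\eta\le\tau_{\psi_i}\le2\eta$. Also,
$$\psi_i(q)-\tau_{\psi_i}(q',q)=\frac{\eta}{|C_i|}\,|q-q'|^2.\tag{4}$$
Define the *exam score* and the target payoff by
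$$S_i=\phi_i(\hat q^i;R_{-i})+\tau_{\psi_i}(q(R_i),\hat q^i),$$
$$\tilde w_i(K)=\mathbb E_{q(K_i)}\,\phi_i(\hat q^i;K_{-i})+\psi_i(q(K_i)).$$
Here $\mathbb E_q$ refers to independent coins with means $q_c$. By (3) and the Lipschitz bound, $|\tilde w_i-w_i|\le5\eta\le\varepsilon$ for large $L$.

The score $S_i$ is nondecreasing in $i$'s coins. By Lemma 4.4 and (4), the prescribed behavior maximizes $\mathbb ES_i$ after every history. From the start of the session it yields $\tilde w_i(K_i,R_{-i})$.

We first construct *provisional* scores, which ignore the closing. They will satisfy (b) and (c). They will satisfy (a) for player $i$ at every history where no opponent has made a false opening announcement.

### 4.4 Directions involving several players

Suppose $\lambda$ has at least two nonzero coordinates. Give each player $j$ a partner $\pi(j)\ne j$ with $\lambda_{\pi(j)}\ne0$. Since $w(R)+r\lambda\in F(R)$, Carathéodory's theorem provides profiles $x^1,\dots,x^T\in\prod_jR_j$ whose average payoff is $w(R)+r\lambda+o(1)$. These are assigned in part 3. Define player $j$'s luck by
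$$D_j=\frac1T\sum_{t=1}^T\lambda\cdot\big[u(a^t_{\le j},x^t_{>j})-u(a^t_{<j},x^t_{\ge j})\big],$$
and put
$$Y_i=S_i+\frac1{\lambda_i}\sum_{j:\pi(j)=i}\big[D_j-\lambda_j(S_j-\tilde w_j(R))\big].$$
The second term is omitted if $i$ is nobody's partner.

Suppose $j$ opens truthfully and conforms from now on. Each future summand of $D_j$ then has conditional mean zero, whatever $i$ does. At the opening, $S_j-\tilde w_j(R)$ has mean zero for every $R_i$, and afterwards $i$ cannot influence it. So player $i$ simply maximizes $\mathbb ES_i$. This gives (b) and the provisional form of (a).

The $D_j$ telescope, so on every history
$$\lambda\cdot Y=\lambda\cdot\tilde w(R)+\sum_jD_j\le\lambda\cdot\bar u-r+5\eta\sqrt n+o(1).$$
This gives (c).

### 4.5 Directions involving one player

Now suppose $\lambda_i=\pm1$. Each $j\ne i$ receives $Y_j=S_j$, and so is willing to follow any assignment in part 3. Player $i$'s score must exceed his realized payoff on every history if $\lambda_i=-1$, and fall short of it if $\lambda_i=1$. He may perform very differently in the exam and in play, so the opponents must adapt to him. We need them to do this without ever giving him a reason to miss on purpose.

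#### An index rule

Take $J$ stacks, each with $T$ entries in $[0,1]$, and a number $b\ge0$. Let $\Sigma_c(\ell)$ be the sum of the first $\ell$ entries of stack $c$. After $\ell$ draws from that stack, its *index* is the least $p\ge0$ such that $\Sigma_c(\ell')\le p\ell'+b$ for all $\ell'\le\ell$. Make $T$ draws, each from a stack of least index, breaking ties in a fixed order. Let $\Lambda\in[0,1]$ be the least index at the end.

**Lemma 4.5.**

1. *$\Lambda$ is a nondecreasing function of the array.*
2. *The entries drawn sum to at most $\Lambda T+J(b+1)$.*
3. *If $p\ge0$ and some stack has $\Sigma_c(\ell)\le p\ell+b$ for all $\ell$, then $\Lambda\le p$.*

*Proof.* Indices never decrease. For $p\ge0$, let $N_c(p)$ be the number of draws from stack $c$ needed for its index to exceed $p$, with $N_c(p)=\infty$ if it never does.

If $\Lambda>p$, then $\sum_cN_c(p)\le T$. If $\Lambda\le p$, then no stack was used after its index exceeded $p$, and some stack has not reached that point. Hence $\sum_cN_c(p)>T$. Raising entries cannot increase any $N_c(p)$, which proves part 1.

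Just before its last draw, each stack that was used had index at most $\Lambda$. This gives part 2. Part 3 follows from the definition. □

#### The assignments

Drop the subscript $i$ from $C_i$, $\phi_i$ and $\psi_i$, and suppress $R_{-i}$ in $\phi$. Let $C^*$ consist of those $c\in C$ for which some $x^c_{-i}\in R_{-i}$ satisfies
$$\|u_i(\cdot,x^c_{-i})-c\|_\infty\le\eta.\tag{5}$$
Every profile in $R_{-i}$ satisfies (5) for some $c$. By the choice of $r$, every $K_i\in\mathcal K_i$ therefore has
$$\min_{c\in C^*}q_c(K_i)\le w_i(K_i,R_{-i})-r+\eta,\qquad\max_{c\in C^*}q_c(K_i)\ge w_i(K_i,R_{-i})+r-\eta.\tag{6}$$

In part 3 we use a new stack of coins for each $c\in C^*$, with $b=T^{2/3}$. Drawing from stack $c$ means assigning drill $c$ to player $i$ and $x^c_{-i}$ to the others. Let $c^t$ and $\xi^t$ be the drill and coin of round $t$, and let $\bar\xi$ be the average coin.

- If $\lambda_i=-1$, apply the index rule to the coins, call the result $\Lambda^-$, and set $X=\max\{\phi(\hat q^i),\Lambda^-+r/2\}$.
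- If $\lambda_i=1$, apply it to the complemented coins, put $\Lambda^+=1-\Lambda$, and set $X=\min\{\phi(\hat q^i),\Lambda^+-r/2\}$.

In both cases Lemma 4.5 shows that $X$ is nondecreasing in all of $i$'s coins, and that
$$\lambda_i(X-\bar\xi)\le-r/2+o(1).\tag{7}$$
Neither $X$ nor the assignments depend on $R_i$.

#### An exact correction

The mean of $X$ differs from that of $\phi(\hat q^i)$ by the polynomial
$$P(q)=\mathbb E_q[X-\phi(\hat q^i)].$$
Condition (b) requires us to cancel this error exactly.

**Lemma 4.6.** *Let $Q=\{q(K_i):K_i\in\mathcal K_i\}$. For large $L$, uniformly in $R_{-i}$, the following hold for all $q,q'\in Q$:*

1. *$\tau_{\psi-P}(q',\cdot)$ is nondecreasing and has absolute value at most $3\eta$ on the unit cube;*
2. *$\tau_{\psi-P}(q',q)\le\psi(q)-P(q)$.*

*Proof.* We first bound $P$ and its derivatives at any point $q$ of the cube with $\|q-q(K_i)\|_\infty\le\alpha$ for some $K_i\in\mathcal K_i$. Write $\omega=w_i(K_i,R_{-i})$.

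Call the array of exam and play coins *typical* if $\|\hat q^i-q\|_\infty\le\alpha/2$ and every play stack has $|\Sigma_c(\ell)-q_c\ell|\le b/2$ for all $\ell$. By Hoeffding's inequality, the array is atypical with probability at most
$$p_L=2|C|\exp(-m\alpha^2/2)+2|C|T\exp(-T^{1/3}/2).$$
For large $L$, changing at most two coins of a typical array preserves these bounds with $\alpha$ and $b$ in place of $\alpha/2$ and $b/2$. For the changed array, (3), (6) and Lemma 4.5(3) give
$$\omega-2\eta\le\phi(\hat q^i)\le\omega+4\eta,\qquad\Lambda^-\le\omega-r+2\eta,\qquad\Lambda^+\ge\omega+r-2\eta.$$
Since $\eta\le r/12$, that array has $X=\phi(\hat q^i)$.

The expectation defining $P$ is multilinear in the means of the individual coins. Each first or second derivative in those means is a signed sum of at most four expectations, with one or two coins forced. Each such expectation has absolute value at most $(M+2)p_L$. There are at most $L$ coins per drill. By the chain rule, $P$ and its first and second partial derivatives at $q$ are therefore bounded in absolute value by
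$$\zeta=4L^2(M+2)p_L=o(1).$$
Part 1 follows, since every partial derivative of $\psi$ is at least $\eta/|C|$.

Now take $q,q'\in Q$. If $\|q-q'\|_\infty\le\alpha$, Taylor's theorem gives $|P(q)-\tau_P(q',q)|\le|C|\zeta\,|q-q'|^2$. Otherwise, the bounds at the two endpoints give
$$|P(q)-\tau_P(q',q)|\le(2+|C|)\zeta\le(2+|C|)\zeta\alpha^{-2}|q-q'|^2.$$
For large $L$, both bounds are at most the right side of (4). This proves part 2. □

Player $i$'s provisional score is
$$Y_i=X+\tau_{\psi-P}(q(R_i),\hat q^i)+Z,$$
where
$$Z=\frac1T\sum_{t=1}^T\big[u_i(a^t)-u_i(a_i^t,x^{c^t}_{-i})+c^t(a_i^t)-\xi^t\big].$$

If the opponents opened truthfully and conform from now on, each future summand of $Z$ has conditional mean zero, whatever $i$ does. The rest of $Y_i$ is nondecreasing in his coins. By Lemma 4.4, he should perform the drills as prescribed after every history.

With $q=q(K_i)$, announcing $R_i$ then yields
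$$\mathbb E_q\phi(\hat q^i)+P(q)+\tau_{\psi-P}(q(R_i),q)\le\mathbb E_q\phi(\hat q^i)+\psi(q)=\tilde w_i(K),$$
with equality when $R_i=K_i$. This gives (b) and the provisional form of (a).

By (5), $|Z-(\bar u_i-\bar\xi)|\le\eta+o(1)$ on every history. Combining this with (7) and Lemma 4.6,
$$\lambda_i(Y_i-\bar u_i)\le-r/2+4\eta+o(1)\le-r/4$$
for large $L$. This is (c).

#### False announcements

*Proof of Lemma 4.2.* Provisional scores are now defined for every $\lambda$. Say that a player *retracts* if his closing announcement differs from his opening one. If some opponent of $i$ retracts, replace $Y_i$ by $-B\operatorname{sgn}\lambda_i$, where $B$ is a large constant depending on $\lambda$. Otherwise keep the provisional score.

A player's closing announcement does not affect his own score, so he is willing to make it truthfully. If an opponent of $i$ opened falsely, that opponent will retract. Then $Y_i$ is constant and all behavior is optimal for $i$. At all other histories the provisional analysis applies. This proves (a), and (b) is unchanged.

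For (c), suppose someone retracts. If $\lambda$ has two nonzero coordinates, some player with $\lambda_i\ne0$ has his score replaced, and (c) holds for large $B$. If $\lambda_i=\pm1$, then $Y_i$ is either replaced or provisional, and (c) holds either way. □

### 4.6 Consequences

Both corollaries assume announcements and public lotteries.

**Corollary 4.7.** *Suppose skill is fixed and some interior admissible rule exists. A rule is a uniform limit of hustle-proof equilibrium payoffs as $\delta\to1$ if and only if it is admissible.*

*Proof.* The conditions of Theorem 3.3 pass to limits. Conversely, mixing an admissible rule with a small positive weight of an interior admissible rule makes it interior. Apply Theorem 4.1. □

**Corollary 4.8.** *Let $\varepsilon>0$. Take $L$ large and then $\delta$ near 1.*

1. *With burning and $s>0$ on $\mathcal K$, or under the hypotheses of Theorem 3.5(3), some hustle-proof equilibrium is $\varepsilon$-efficient at every fixed skill profile.*
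2. *With gifts, burning, and $W>\sum_jv_j$ on $\mathcal K$, some hustle-proof equilibrium is within $\varepsilon$ of the greatest possible total payoff on every skill path.*

*Proof.* Combine Theorems 3.5 and 4.1. □

## 5 Undiscounted repeated games

Without discounting, review strategies in the style of [Radner, 1985] suffice. Given an admissible $w$ and any $\eta>0$, take $M$ from Lemma 4.3. Choose $0<\alpha\le\min\{\eta/M,\eta/(4n)\}$ so small that each $w_i$ changes by at most $\eta$ when every skill moves by at most $3\alpha$. Choose $C_i$ as in Section 4.2, and define $C^*$ by (5). Then, by (1),
$$e(R_i,K_i)\le3\alpha\ \Longrightarrow\ w_i(R)\le w_i(K_i,R_{-i})+4\eta.\tag{8}$$
Individual rationality gives
$$\min_{c\in C^*}q_c(K_i)\le w_i(K_i,R_{-i})+\eta.\tag{9}$$

In this section $T$ is the horizon, and $o(1)$ refers to $T\to\infty$, uniformly in skills and deviations. When bounding player $i$'s payoff, we replace his opponents' realized actions by the mixtures they actually use. This preserves expectations.

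### 5.1 Fixed skill without communication

Here we use the equilibrium notion of [Archibald and Shoham, 2011], which evaluates a deviation by the upper limit of its expected average payoff.

**Theorem 5.1.** *Suppose skill is fixed and there are no announcements or public lotteries. A rule is the limit-average payoff of a profile that is a Nash equilibrium for every $K$ if and only if it is admissible.*

*Proof.* Necessity is Theorem 3.3. For sufficiency, we first build a profile for $T$ rounds. Let $m=\lfloor\sqrt T\rfloor$.

Run the exam, recording $c(a_j)$ in place of a coin. Let $R_j\in\mathcal K_j$ minimize $\|q(R_j)-\hat q^j\|_\infty$, and *flag* $j$ if the minimum exceeds $\alpha$.

Next, cycle through a list of profiles in $\prod_jR_j$ whose average payoff is within $\eta$ of $w(R)$. The length of the list depends only on $\eta$ and $n$. Each profile $x$ is assigned for a batch of $m$ rounds, and each player uses the point of his skill nearest to his assignment. Flag $j$ if his empirical distribution in a batch is more than $4\alpha$ from $x_j$ in total variation.

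The first player flagged, with ties broken by number, is punished for the remaining rounds. If this is $i$, the others apply the index rule on $C^*$, with entries $c(a_i)$ and $b=T^{2/3}$. They play as near to $x^c_{-i}$ as they can.

Let everyone except possibly $i$ conform. By the Azuma–Hoeffding inequality and a union bound, the following all hold with probability $1-o(1)$:

- Each conforming $j$ has $\|\hat q^j-q(K_j)\|_\infty\le\alpha$. His empirical distribution in each batch is within $\alpha$ of the mixture he uses.
- $\hat q^i_c\le q_c(K_i)+\alpha$ for all $c\in C_i$.
- All partial sums drawn while punishing $i$ satisfy $\Sigma_c(\ell)\le q_c(K_i)\ell+b$.

On this event, (2) gives $d(R_j,K_j)\le3\alpha$ for conforming $j$, so no conforming player is flagged. If $i$ passes the exam, then $e(R_i,K_i)\le3\alpha$. By (8), each full cycle without a flag pays him at most $w_i(K)+O(\eta)$ per round. By Lemma 4.5 and (9), a punishment of length $T'$ pays him at most $(w_i(K)+O(\eta))T'+o(T)$. There are only $o(T)$ other rounds.

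His expected average is thus at most $w_i(K)+O(\eta)+o(1)$. If he too conforms, nobody is flagged on this event, and the payoff is within $O(\eta)+o(1)$ of $w(K)$.

For each $k$, choose such a profile with length $T_k$ and both errors at most $1/k$. Play the $k$-th profile $kT_{k+1}$ times, starting afresh each time, and then move to the next. The current block is a vanishing fraction of elapsed time. So payoffs converge to $w(K)$, and no deviation has a greater upper limit. □

### 5.2 Skill that changes every round

Now let $L=1$, and allow announcements and public lotteries. Assume that each $\mathcal K_i$ is closed under the mixtures
$$pK_i'+(1-p)K_i''=\{px'+(1-p)x'':x'\in K_i',\ x''\in K_i''\},\qquad p\in[0,1].$$
Any interval of levels $\kappa$ has this property. Note that $q_c$ is affine under these mixtures.

Call a rule *attainable* if for every $\varepsilon>0$ there are a horizon $T$ and a profile with two properties on every skill path. The expected average payoff is within $\varepsilon$ of $\frac1T\sum_tw(K^t)$, and no deviation gives a player $i$ more than $\frac1T\sum_tw_i(K^t)+\varepsilon$.

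**Theorem 5.2.** *In this setting, a rule is attainable if and only if it is admissible and each $w_i$ is convex in $K_i$.*

*Proof.* **[Necessity]** Constant paths give admissibility. Let $K_i=pK_i'+(1-p)K_i''$ and fix $K_{-i}$. Draw $i$'s skill independently in each round, as $K_i'$ with probability $p$ and $K_i''$ otherwise. Let him imitate the constant skill $K_i$. When that strategy calls for $px'+(1-p)x''$, he plays $x'$ or $x''$ according to his current skill. Averaged over the draws, the public history has the same law as under $K_i$. Hence
$$w_i(K)-\varepsilon\le p\,w_i(K_i',K_{-i})+(1-p)\,w_i(K_i'',K_{-i})+\varepsilon$$
for every $\varepsilon>0$.

**[Sufficiency]** In each round, each player announces the nearest point $R_j$ of a finite $\alpha$-net of $\mathcal K_j$. A public lottery $\mu_R$ then assigns a profile $x\in\prod_jR_j$, and each player plays as near to it as he can. Choose $\mu_R$ with mean payoff within $\eta$ of $w(R)$. Require also that, for every $j$ and $c\in C_j$, it give positive probability to a profile with $c\cdot x_j=q_c(R_j)$.

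For each pair $(R,x)$, consider the $\ell$ rounds so far in which it occurred. Flag $j$ if his vector of action counts in those rounds differs from $\ell x_j$ by more than $\alpha\ell+T^{2/3}$ in total variation. With probability $1-o(1)$ no conforming player is flagged, so conforming play has the required payoff up to $O(\eta)+o(1)$.

If $i$ is flagged first, the others continue to announce and punish him as follows. The function $\sum_c\nu_cq_c(K_i)-w_i(K_i,R_{-i})$ is continuous, affine in $\nu\in\Delta(C^*)$, and concave in $K_i$. Identifying skills with their support functions makes $\mathcal K_i$ compact and convex, so minimum and maximum can be exchanged [Sion, 1958]. By (9), some $\nu$ makes the function at most $\eta$ for all $K_i$. Drawing $c$ from $\nu$ and assigning $x^c_{-i}$ holds $i$ to $w_i(K^t)+O(\eta)$ in expectation in each round.

It remains to bound a deviator's payoff up to the first flag. Among those rounds, let $n_R$ have announcement $R$, and let $\bar K_R\in\mathcal K_i$ be the average of his true skills over these $n_R$ rounds. By the Azuma–Hoeffding inequality, with probability $1-o(1)$, every pair $(R,x)$ occurs $\mu_R(x)n_R+O(T^{2/3})$ times, and over its occurrences
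$$\sum c(a_i^t)\le\mu_R(x)\,n_R\,q_c(\bar K_R)+T^{2/3}\qquad\text{for all }c\in C_i.$$
Take $x$ in the support of $\mu_R$ with $c\cdot x_i=q_c(R_i)$. The flagging rule bounds the same sum below by $(q_c(R_i)-\alpha)\mu_R(x)n_R-O(T^{2/3})$.

If $n_R\ge T^{3/4}$ and $T$ is large, (2) now gives $e(R_i,\bar K_R)\le3\alpha$. By (8), convexity, and the choice of $\alpha$, the average of $w_i(K^t)$ over these rounds is at least $w_i(R)-5\eta$. By the flagging rule, his average payoff in them is at most $w_i(R)+O(\eta)+o(1)$. The remaining announcements account for $o(T)$ rounds. Taking $\eta$ small and then $T$ large completes the proof. □

In the zero-sum example of [Archibald and Shoham, 2011], the only admissible rule gives the hidden player $\min\{2\kappa-4,-5/2\}$ for $\kappa\in[1/2,1]$. This is not convex. Their guarantee therefore cannot extend to skill that changes arbitrarily in every round.

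## 6 Related work

Our starting point is [Archibald and Shoham, 2011], which treats two players, zero-sum payoffs and one fixed hidden skill, without discounting. In that setting a no-regret strategy [Hannan, 1957] also secures the value. A guarantee of this kind supplies a threat, but it does not say which cooperative outcomes can be sustained.

Equilibria that hold in every state are known as belief-free or ex-post equilibria. The closest characterizations are [Hörner and Lovo, 2009; Hörner *et al.*, 2011] for observed actions and [Fudenberg and Yamamoto, 2010; 2011] for noisy public signals. They assume finitely many states, drawn once. Theorem 4.1 concerns a particular kind of uncertainty, but allows an infinite-dimensional family of states that need not stay fixed. Nearby states are almost indistinguishable, and one type can imitate another perfectly.

Folk theorems for changing hidden states, such as [Escobar and Toikka, 2013; Yamamoto, 2017], use a known law of motion. Carroll [2021] and Krasikov and Lamba [2023] allow arbitrary sequences of stage games, with the current game publicly observed. With private payoff shocks, Miller [2012] finds that ex-post equilibria can stay bounded away from efficiency. Corollary 4.8 shows that private skill which persists through long sessions behaves differently.

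One-way imitation appears in mechanism design in [Green and Laffont, 1986] and, for concealed capabilities, in [Bergemann *et al.*, 2026]. Those models have a designer who commits to a mechanism. Here the players must carry out the tests, rewards and punishments themselves.

Several of our tools are borrowed. Tangent scoring rules are from [Savage, 1971]. Charging one player's incentive payments to another follows [d'Aspremont and Gérard-Varet, 1979]. Our running index resembles the prevailing charge of [Weber, 1992]. The egalitarian solution and its monotonicity are due to Kalai [1977], and Kalai and Kalai [2013] use monotonicity in a player's strategy set for two-player games with transfers.

## 7 Conclusion

For continuous payoff rules, and under the assumptions of Theorems 4.1 and 5.1, monotonicity in own skill is the only constraint that hustling adds to the folk theorem. This constraint can leave no equilibrium that works for all skills, as in Chicken. With burning, however, the egalitarian rule always meets it. In the setting of Theorem 5.2, where skill changes every round, convexity is required as well.

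Our exact discounted construction uses announcements and an interior rule, so it does not cover silent or zero-sum discounted games. We leave open whether announcements can be removed, and what replaces convexity for sessions of intermediate length.

## References

[Archibald and Shoham, 2011] C. Archibald and Y. Shoham. Hustling in repeated zero-sum games with imperfect execution. In *Proceedings of IJCAI*, 2011.

[Bergemann *et al.*, 2026] D. Bergemann, A. Koh, and S. Morris. Mechanism design for alignment and control. arXiv:2609.01595, 2026.

[Bowling and Veloso, 2004] M. Bowling and M. Veloso. Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22, 2004.

[Carroll, 2021] G. Carroll. Dynamic incentives in incompletely specified environments. Working paper, 2021.

[d'Aspremont and Gérard-Varet, 1979] C. d'Aspremont and L.-A. Gérard-Varet. Incentives and incomplete information. *Journal of Public Economics*, 11, 1979.

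[Escobar and Toikka, 2013] J. Escobar and J. Toikka. Efficiency in games with Markovian private information. *Econometrica*, 81, 2013.

[Fudenberg and Levine, 1994] D. Fudenberg and D. Levine. Efficiency and observability with long-run and short-run players. *Journal of Economic Theory*, 62, 1994.

[Fudenberg and Yamamoto, 2010] D. Fudenberg and Y. Yamamoto. Repeated games where the payoffs and monitoring structure are unknown. *Econometrica*, 78, 2010.

[Fudenberg and Yamamoto, 2011] D. Fudenberg and Y. Yamamoto. Learning from private information in noisy repeated games. *Journal of Economic Theory*, 146, 2011.

[Fudenberg *et al.*, 1994] D. Fudenberg, D. Levine, and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 62, 1994.

[Green and Laffont, 1986] J. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies*, 53, 1986.

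[Hannan, 1957] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, 1957.

[Hörner and Lovo, 2009] J. Hörner and S. Lovo. Belief-free equilibria in games with incomplete information. *Econometrica*, 77, 2009.

[Hörner *et al.*, 2011] J. Hörner, S. Lovo, and T. Tomala. Belief-free equilibria in games with incomplete information: characterization and existence. *Journal of Economic Theory*, 146, 2011.

[Kalai, 1977] E. Kalai. Proportional solutions to bargaining situations: interpersonal utility comparisons. *Econometrica*, 45, 1977.

[Kalai and Kalai, 2013] A. Kalai and E. Kalai. Cooperation in strategic games revisited. *Quarterly Journal of Economics*, 128, 2013.

[Krasikov and Lamba, 2023] I. Krasikov and R. Lamba. Uncertain repeated games. Working paper, 2023.

[Miller, 2012] D. Miller. Robust collusion with private information. *Review of Economic Studies*, 79, 2012.

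[Radner, 1985] R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 53, 1985.

[Savage, 1971] L. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[Weber, 1992] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

[Yamamoto, 2017] Y. Yamamoto. We can cooperate even when the monitoring structure will never be known. PIER Working Paper 17-011, 2017.
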